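\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\AC}{AC_{(N,c)}}

\title{Short Proofs for Maximizing Shareable Costs\\ in Spanning Tree Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the largest total cost that can be charged to the agents
of a minimum cost spanning tree game so that no proper coalition gains by
leaving. Zou, Lin, Uetz and Walter proved that this maximization problem is
$\NP$-hard. For non-negative cost shares, they also gave an algorithm whose
worst-case approximation ratio is exactly~$2$. We give simpler, self-contained
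proofs of both results. Hardness comes from a formula for the optimum in games
where one agent is a nearest neighbor of all other vertices. The formula
permits a direct reduction from the Steiner tree problem, in place of an appeal
to the hardness of least cores. The algorithm is analyzed without auxiliary
lemmas: we extend the tree of a coalition leaf by leaf and read off the costs
of the last two trees.
\end{abstract}

\section{Introduction}

How much can a supplier charge a group of agents for connecting them to a
network, if every proper subset of them may leave and build its own network?
Zou, Lin, Uetz and Walter~\cite{ZLUW} formulate this question as a linear
program over the \emph{almost core} of a minimum cost spanning tree (MST) game.
Their main result on these games has two parts. First, the problem is
$\NP$-hard, also for monotonized games and also for non-negative cost shares
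\cite[Theorem~5 and the hardness statement of Theorem~6]{ZLUW}. Second, for
non-negative cost shares, a modification of Prim's algorithm is a
$2$-approximation, and the factor $2$ is tight for that algorithm
\cite[Theorem~7]{ZLUW}.

The contribution of this paper is a simpler proof of each part, at full
strength. The known hardness proof transfers a theorem of Faigle, Kern and
Paulusma~\cite{FKP} on least cores, and the work lies in that theorem. We
instead add one agent and the supplier to a Steiner tree instance, and solve the
resulting linear program explicitly. The known analysis of the algorithm goes
through three lemmas and invokes the core theorem of Granot and
Huberman~\cite{GH} twice. We replace all of this by one sequence of trees, whose
last two members give stability, non-negativity and the approximation guarantee.
The only outside facts we use are that Prim's algorithm finds a minimum spanning
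tree in polynomial time and that the unweighted Steiner tree problem is
$\NP$-complete.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:related} reviews the
earlier proofs and says which ideas we take from them. The two results are
proved in Section~\ref{sec:mst}, as Theorems~\ref{thm:hard} and~\ref{thm:apx},
and either proof can be read on its own. Section~\ref{sec:concl} closes with a
remark and a question.

\section{Core and Almost Core for MST Games}
\label{sec:def}

Let $N$ be a set of $n\ge2$ agents, let $0$ be a further vertex called the
supplier, and let $w\ge0$ be edge weights on the complete graph on
$N\cup\{0\}$. In the \emph{MST game} $(N,c)$, the cost $c(S)$ of a coalition
$S\subseteq N$ is the minimum weight of a tree with vertex set $S\cup\{0\}$. In
particular $c(\emptyset)=0$. The \emph{monotonized} game $(N,\bar c)$ has costs
$\bar c(S)\coloneqq\min\{c(S') : S\subseteq S'\subseteq N\}$.

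We abbreviate $x(S)\coloneqq\sum_{i\in S}x_i$ and
$N_{-k}\coloneqq N\setminus\{k\}$. The \emph{almost core}~\cite{ZLUW} is
\[
  \AC\coloneqq\{x\in\R^N : x(S)\le c(S)\ \text{ for all } S\subsetneq N\}.
\]
Its members are called \emph{stable}, and those with $x(N)=c(N)$ form the
\emph{core}. We study the problem
\begin{equation}\label{eq:free}
  \max\{x(N) : x\in\AC\}
\end{equation}
and its version without subsidies,
\begin{equation}\label{eq:nonneg}
  \max\{x(N) : x\in\AC,\ x\ge0\}.
\end{equation}
The case $n=1$ is excluded because both problems would be unbounded.

\section{Related Results and Earlier Proofs}
\label{sec:related}

Faigle, Kern, Fekete and Hochst\"attler~\cite{FKFH} showed by a reduction from
exact cover that testing core membership in MST games is co$\NP$-hard. Faigle,
Kern and Paulusma~\cite{FKP} showed by a reduction from minimum cover that
various least core allocations are $\NP$-hard to compute. Zou et
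al.~\cite{ZLUW} deduce the hardness of~\eqref{eq:free} from the latter result by
scaling, and they refer to the instances of~\cite{FKP} for the monotonized case.
Recently, Dvo\v{r}\'ak, Kakatelis and Knop~\cite{DKK} sharpened the hardness of
core membership and used Steiner trees to obtain parameterized algorithms for it.

Our reduction uses none of these results. Auxiliary agents that fix the shape of
the minimum spanning tree do occur already in~\cite{FKFH}, and our extra agent
serves the same purpose. Adding a constant to all weights is a device from
\cite[Theorem~6]{ZLUW}, where it removes subsidies. We use it to obtain
monotonicity as well.

The approximation algorithm starts from the allocation of Bird~\cite{Bird}, in
which each agent pays for the edge to its parent in a minimum spanning tree
rooted at the supplier. This allocation lies in the core~\cite{GH}. The usual
proof of that fact completes the tree of a coalition by the parent edges of all
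other agents. Zou et al.\ cite the fact once for the coalitions without the last
agent and once for non-negativity \cite[Lemmas~1 and~3]{ZLUW}. For the remaining
coalitions, they show that a violated constraint stays violated as the missing
agents, except the last one, are added in Prim's order \cite[Lemma~2]{ZLUW}.

Our observation is that these arguments are two consecutive stages of one
construction, so that carrying it out once makes the three lemmas and the
citation unnecessary. The algorithm and the idea of bounding the optimum by two
tight coalitions are due to~\cite{ZLUW}. The instance for tightness is theirs
too, with its parameter $\varepsilon$ set to zero.

\section{Hardness and Approximation for MST Games}
\label{sec:mst}

\subsection{Computational Complexity}

We first solve problem~\eqref{eq:free} when one agent $h$ is a nearest neighbor
of all other vertices. In such a game, raising the total charge by $t$ above
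$c(N)$ forces \emph{each} of the other agents to pay $t$ more than its edge
to~$h$.

\begin{lemma}\label{lem:star}
Let $h\in N$ and $V\coloneqq N_{-h}$. Suppose that for every $v\in V\cup\{0\}$,
the edge $\{v,h\}$ is a cheapest edge at $v$, and denote its weight by $p_v$.
Then the optimum of~\eqref{eq:free} is $c(N)+\lambda$, where
\[
  \lambda\coloneqq\min_{\emptyset\ne S\subseteq V}\frac{c(S)-p(S)}{|S|}\ \ge\ 0 .
\]
It is attained by $x_v\coloneqq p_v+\lambda$ for $v\in V$ and
$x_h\coloneqq p_0-(|V|-1)\lambda$.
\end{lemma}

\begin{proof}
In a rooted tree, the edge from a vertex $v\ne h$ to its parent weighs at least
$p_v$. Taking $0$ and $h$ as roots, respectively, we get for all $S\subseteq V$
\[
  c(S)\ge p(S)\qquad\text{and}\qquad c(S\cup\{h\})=p_0+p(S),
\]
where equality is attained by the star with center $h$. In particular
$\lambda\ge0$.

Let $y$ be stable, and write $y(N)=c(N)+t$. Every $v\in V$ satisfies
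\[
  y_v=y(N)-y(N_{-v})\ge c(N)+t-c(N_{-v})=p_v+t .
\]
Hence $p(S)+t|S|\le y(S)\le c(S)$ for all $S\subseteq V$, and so $t\le\lambda$.

Conversely, $x(N)=c(N)+\lambda$, and $x(S)\le c(S)$ for $S\subseteq V$ by the
definition of $\lambda$. Every other proper coalition is $S\cup\{h\}$ with
$S\subsetneq V$, and it pays
$p_0+p(S)-(|V|-1-|S|)\lambda\le c(S\cup\{h\})$.
\end{proof}

It remains to encode a hard problem in $\lambda$. An instance of the
\emph{unweighted Steiner tree problem} consists of a graph $H=(V,F)$, a
non-empty set $R\subseteq V$ of terminals and an integer $K$ with
$1\le K\le|V|$. The question is whether there is a set $C$ with
$R\subseteq C\subseteq V$ and $|C|\le K$ such that $H[C]$ is connected, that is,
whether some subtree with at most $K-1$ edges contains~$R$. This problem is
$\NP$-complete \cite[Problem~ND12, with equal weights]{GJ}.

\begin{theorem}\label{thm:hard}
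Computing the optimum value of~\eqref{eq:free} or of~\eqref{eq:nonneg}, and
hence computing an optimal allocation, is $\NP$-hard for MST games. The same
holds for monotonized MST games.
\end{theorem}

\begin{proof}
Given $(H,R,K)$, let $N\coloneqq V\cup\{h\}$ with a new agent $h$, and let
$M\coloneqq K|R|+1$. For $v\in V$, give the edge $\{v,h\}$ the weight
$p_v\coloneqq K$ if $v\in R$ and $p_v\coloneqq0$ otherwise. The edges in $F$ get
weight $K+1$. All remaining edges, including all edges at the supplier, get
weight $M$. Since $K+1\le M$, Lemma~\ref{lem:star} applies. We claim that
$\lambda\le K$ if and only if $(H,R,K)$ is a yes-instance.

Let $\emptyset\ne S\subseteq V$. A tree on $S\cup\{0\}$ is cheapest if it
contains as many edges of $F$ as possible. This is achieved by spanning each
component $C$ of $H[S]$ inside $H$ and joining it to the supplier, at cost
$(K+1)(|C|-1)+M$. Summing over the components gives
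\[
  c(S)-p(S)-K|S|=\sum_{C}\bigl(K\,|R\setminus C|+|C|-K\bigr).
\]
The term of $C$ is non-positive exactly when $R\subseteq C$ and $|C|\le K$. If
$\lambda\le K$, then the sum is non-positive for some $S$, so one of its
components solves the Steiner instance. If $C$ solves the Steiner instance, then
$S=C$ shows that $\lambda\le K$. This proves the claim, and with it the hardness
of~\eqref{eq:free}, because $c(N)=M+K|R|$ is known.

For the other variants, add $D\coloneqq nM$ to every edge weight. The new game
has costs $c'(S)=c(S)+D|S|$. As $0\le c(S)\le D$ for all $S$, the function $c'$
is monotone, so monotonizing does not change it. The almost core is translated
by $(D,\dots,D)$. Moreover $0\le\lambda\le M$, as singletons cost $M$, so the
optimal allocation of Lemma~\ref{lem:star} becomes non-negative under this
translation. For the new weights, all variants therefore have the same optimum
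$c(N)+\lambda+nD$, from which we can decide whether $\lambda\le K$.
\end{proof}

\subsection{Two-Approximation Algorithm}

We now turn to Algorithm~1 of~\cite{ZLUW}, which in our notation reads as
follows.

\begin{algo}\label{alg}
Run Prim's algorithm~\cite{Prim} from the supplier, breaking ties arbitrarily,
and number the agents $1,\dots,n$ in the order in which they are reached. Let
$e_j$ be the edge by which agent $j$ is reached, and let
$b_j\coloneqq w(e_j)$. Return the allocation $x$ given by
\[
  x_j\coloneqq b_j\quad(j<n),\qquad
  x_n\coloneqq\min_{1\le k<n}\bigl\{c(N_{-k})-b(N\setminus\{k,n\})\bigr\}.
\]
\end{algo}

This takes $n$ minimum spanning tree computations. All we need to know about the
first step is that $b(N)=c(N)$ and that $e_j$ joins $j$ to a vertex in
$\{0,\dots,j-1\}$.

\begin{theorem}\label{thm:apx}
For every MST game, Algorithm~\ref{alg} returns a feasible solution
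of~\eqref{eq:nonneg} whose value is at least half the optimum. The factor $2$
cannot be improved for this algorithm.
\end{theorem}

\begin{proof}
Let $s(S)\coloneqq c(S)-b(S)$ be the slack of a coalition $S$ under $b$. Then
$x$ arises from $b$ by adding $\delta\coloneqq\min_{1\le k<n}s(N_{-k})$ to the
share of agent $n$.

Let $S\subsetneq N$, and let $k$ be the largest agent outside $S$. Take a
cheapest tree on $S\cup\{0\}$ and add the edges $e_j$, $j\in N\setminus S$, in
increasing order of $j$. Each $e_j$ attaches $j$ as a new leaf, since all
smaller vertices are already present. The last two trees of this sequence, which
includes the initial tree, span $N_{-k}\cup\{0\}$ and $N\cup\{0\}$. Their weights
are $s(S)+b(N_{-k})$ and $s(S)+b(N)$, and these are at least $c(N_{-k})$ and
$c(N)=b(N)$, respectively. Thus
\begin{equation}\label{eq:key}
  s(S)\ge s(N_{-k})\qquad\text{and}\qquad s(S)\ge0 .
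\end{equation}

The second inequality gives $\delta\ge0$, hence $x\ge0$, and it gives
$x(S)\le c(S)$ if $n\notin S$. If $n\in S$, then $k<n$, and the first inequality
gives $s(S)\ge\delta$, which again means $x(S)\le c(S)$. So $x$ is feasible.

For $S=\emptyset$, the first inequality reads
$c(N_{-n})\le b(N_{-n})=x(N_{-n})$. For an agent $m<n$ with
$s(N_{-m})=\delta$, we have $c(N_{-m})=x(N_{-m})$. These two coalitions cover
$N$, so every stable $y\ge0$ satisfies
\[
  y(N)\le y(N_{-n})+y(N_{-m})\le c(N_{-n})+c(N_{-m})
      \le x(N_{-n})+x(N_{-m})\le 2\,x(N).
\]

For tightness, take three agents whose edges to the supplier weigh $1,2,2$, and
let all other edges weigh $0$. A non-empty coalition costs $1$ if it contains
agent~$1$, and $2$ otherwise. However ties are broken, $b=(1,0,0)$ and
$\delta=s(\{1,3\})=0$, so $x(N)=1$. But $(0,1,1)$ is stable and has value~$2$.
\end{proof}

\section{Conclusions}
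\label{sec:concl}

Both proofs show slightly more than was stated. The hard instances have integer
weights of size $O(n^3)$ that take at most four values, and they have a star as
a minimum spanning tree. The guarantee in Theorem~\ref{thm:apx} does not depend
on Prim's order. One may start from any minimum spanning tree and raise the share
of any agent that is a leaf, since the agents can be numbered with parents before
children and that leaf last.

The assumption $y\ge0$ enters only in the estimate
$y(N)\le y(N_{-n})+y(N_{-m})$. Our argument does not settle the question, raised
in~\cite{ZLUW}, of how well problem~\eqref{eq:free} can be approximated when
subsidies are allowed.

\end{document}
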